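\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
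\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Terminal penalization in zero-sum linear-quadratic Stackelberg games with regime switching: the limit problem and a graph threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The leader of a zero-sum stochastic linear-quadratic Stackelberg game faces a backward control problem. Such problems are classically solved by inverting the Riccati solution $P_\lambda$ of a forward problem with terminal penalty $\lambda$ and letting $\lambda\to\infty$. Wu, Li, Xiong and Zhang observed that this procedure breaks down under Markovian regime switching. We determine what it computes instead. Under the uniform convexity-concavity condition, $P_\lambda^{-1}$ converges to the gain of a leader whose announcement may never make the follower's anticipation term jump. This equals her true gain at all initial data if and only if the true gain is independent of the regime. We then consider time-invariant games in which neither the state nor the follower's control enters the diffusion. Let $n$ be the state dimension, $m$ the dimension of the leader's control, and $\kappa$ the degeneracy of the transition graph. For almost every choice of data, $P_\lambda$ has a finite limit if $m/n>\kappa/(\kappa+1)$, while all its eigenvalues diverge if $m/n<\kappa/(\kappa+1)$. In the regimes of a core of the graph, the divergence has the exact orders $\lambda$ and $\sqrt\lambda$. In the critical case of $n$ regimes with positive rates and $m=n-1$, the limit is, for almost every choice of data, finite exactly before an explicit time.
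\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 91A15, 49N10, 93E20, 93B05.

\noindent\textbf{Keywords:} Zero-sum Stackelberg differential games, Regime switching, Backward linear-quadratic control, Penalization, Riccati equations, Graph degeneracy

\section{Introduction}

Stochastic linear-quadratic (SLQ, for short) control of a backward stochastic differential equation (BSDE, for short) is usually reduced to a forward problem. Following an idea of \citet{KZ}, \citet{LZ} treated the martingale integrand as a second control and replaced the terminal condition by a penalty of weight $\lambda$. If $P_\lambda$ solves the Riccati equation of the penalized problem, then $P_\lambda^{-1}$ converges to the solution $\Sigma$ of the Riccati equation of the backward problem. \citet{SWX} extended this procedure to indefinite weights under uniform convexity.

Backward problems arise in Stackelberg games because the follower anticipates the leader's announcement. \citet{Yong} developed the general open-loop SLQ theory. \citet{SWW} showed that in the zero-sum case the leader faces a purely backward problem. \citet{WLXZ} carried this reduction over to Markovian regime switching, using the forward theory of \citet{ZLX}. They proved that the penalized problems are still uniformly convex, but pointed out that their coupled differential Riccati equations (CDREs, for short) do not lead to the leader's CDREs \cite[Remark 4.1 and Section 5]{WLXZ}. Later, \citet{WLZ} solved the CDREs of the corresponding saddle point problem by continuation. Neither work identifies the limit of the penalized problems.

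Penalized Riccati equations are also tied to null controllability, as shown by \citet{ST}. For Brownian systems with constant coefficients, controllability criteria were obtained by \citet{Peng}, \citet{BQT} and, recently, \citet{LW}. \citet{AKPP} studied the penalized limit with random coefficients when every state coordinate is controlled. For Markov switch systems, \citet{GM} and \citet{GGR} gave invariance criteria for approximate null controllability, the latter with a bounded number of jumps. \citet{Goreac} related exact null controllability to Riccati equations and showed that it can be strictly stronger than the approximate property.

In this paper we ask: \emph{which problem does the penalization of \cite{WLXZ} solve, and how far can its answer be from the true one?} The question differs from those above in three respects.
\begin{itemize}
\item Firstly, in \cite{LZ,SWX} the penalized limit is the value of the backward problem. Under switching it is the value of a different game, which has to be identified.
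\item Secondly, the leader's input matrix involves the follower's Riccati solution. Its range changes with the regime and moves in time, even when the game is time-invariant. Criteria for constant coefficients therefore do not apply, and the motion has a visible effect (Theorem \ref{thm-critical}).
\item Finally, the number of switches is unbounded, and the obstruction we find is sustained by cycles of the transition graph.
\end{itemize}
Assume the uniform convexity-concavity condition. Let $\ip{\Sigma(t,i)x}{x}$ be the amount that the leader gains by playing optimally rather than announcing zero. Our main results are as follows.
\begin{itemize}
\item $P_\lambda^{-1}$ decreases to the gain $\Sigma^c$ of a leader restricted to \emph{revision-free} announcements, and the optimal controls converge (Theorem \ref{thm-limit}). We have $\Sigma^c\equiv\Sigma$ if and only if $\Sigma$ does not depend on the regime (Theorem \ref{thm-exact}).
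\item For almost every time-invariant game with $C=0$ and $D_1=0$, the matrix $\Sigma$ is positive definite, whereas
\[
\Sigma^c>0\quad\text{if }\ \frac mn>\frac{\kappa}{\kappa+1},\qquad\qquad \Sigma^c=0\quad\text{if }\ \frac mn<\frac{\kappa}{\kappa+1}
\]
(Theorem \ref{thm-threshold}). The generator enters only through the degeneracy $\kappa$ of its graph. In the second case, and in the regimes of a core, $P_\lambda$ has $n-m$ eigenvalues of order $\lambda$ and $m$ of order $\sqrt\lambda$.
\item On the threshold, such games have $\Sigma^c=0$ near the terminal time. For $n$ regimes with positive rates and $m=n-1$, we determine $\Sigma^c>0$ versus $\Sigma^c=0$ on the whole horizon: a single future instant at which the leader's input ranges share a line makes $\Sigma^c$ positive definite (Theorem \ref{thm-critical}).
\end{itemize}
For instance, take such a game with two regimes and a scalar control for the leader. The penalized limit is finite if $n=1$, infinite if $n\ge3$, and decided by a determinant along the follower's Riccati solution if $n=2$.

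Three tools are adapted from other work. We keep an adjoint process inside the kernel of the observation by feedback, as in \cite{BQT,GM,GGR}. We use an $L^2$ estimate in the spirit of the lemma of \citet{Norris}, and we sum it by the telescoping method of \citet{Miller}.

Section \ref{sec-model} formulates the problems, and Section \ref{sec-limit} identifies the limit. Section \ref{sec-tests} develops tests for its divergence and its finiteness. Section \ref{sec-threshold} applies them to time-invariant games, and Section \ref{sec-examples} gives examples.

\section{Preliminaries and model formulation}\label{sec-model}

Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\cS=\{1,\dots,d\}$, $d\ge2$, with a constant irreducible generator $(\pi_{ik})$. Put
\[
\cN(i)=\{k\ne i:\pi_{ik}>0\}.
\]
A problem with initial pair $(t,i)\in[0,T)\times\cS$ is posed on $[t,T]$, with $\alpha(t)=i$, in the augmented filtration of $W(\cdot)-W(t)$ and $\alpha$. Let $\widetilde N_k$ be the compensated number of jumps into $k$, and write $\Gamma\cdot d\widetilde N=\sum_k\Gamma_k\,d\widetilde N_k$. The norm of $L^2(ds\times d\mathbb P)$ is $\|\cdot\|$. For jump integrands we set $\|\Gamma\|^2=\E\int\sum_{k\in\cN(\alpha)}\pi_{\alpha k}|\Gamma_k|^2ds$. The letters $K,c$ denote positive constants that may change from line to line, and the argument $(s,\alpha(s))$ is often omitted.

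We shall repeatedly use the standard estimate for a BSDE $dY=(aY+bZ+f)ds+ZdW+\Gamma\cdot d\widetilde N$ on $[t_0,t_1]$ with bounded $a,b$:
\begin{equation}\label{bsde-est}
\E\sup_{[t_0,t_1]}|Y|^2+\|Z\|^2+\|\Gamma\|^2\le K\,\E\Big[|Y(t_1)|^2+\Big(\int_{t_0}^{t_1}|f|\,ds\Big)^2\Big].
\end{equation}

The state equation and the criterion are
\begin{gather*}
dX=(AX+B_1u_1+B_2u_2)\,ds+(CX+D_1u_1+D_2u_2)\,dW,\qquad X(t)=x\in\R^n,\\
J(t,x,i;u_1,u_2)=\E\Big\{\int_t^T\big[\ip{QX}{X}+\ip{R_1u_1}{u_1}+\ip{R_2u_2}{u_2}\big]ds+\ip{M(\alpha(T))X(T)}{X(T)}\Big\}.
\end{gather*}
Controls are progressively measurable and square integrable. The leader announces $u_2$, valued in $\R^m$ with $m\ge1$, and maximizes $J$. The follower then chooses $u_1$ and minimizes $J$. We write $\cU=\cU(t,i)$ for the leader's control space. The following assumptions are in force throughout.

\medskip
\textbf{(H1)} All coefficients are bounded measurable functions of $(s,i)$, and $Q,R_1,R_2,M$ are symmetric.

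\textbf{(H2)} There is $\delta>0$ such that $J(0,0,i;u_1,0)\ge\delta\|u_1\|^2$ and $J(0,0,i;0,u_2)\le-\delta\|u_2\|^2$ for all $i,u_1,u_2$.
\medskip

These are the conditions of \cite{WLXZ}. The inequalities in (H2) hold from every initial pair $(t,i)$ with the same $\delta$, as one sees by using controls supported on $[t,T]\times\{\alpha(t)=i\}$.

Set $\widehat R_1=R_1+D_1^\top PD_1$ and $\widehat S_1=B_1^\top P+D_1^\top PC$. The follower's CDREs are
\begin{equation}\label{F-RE}
\dot P+PA+A^\top P+C^\top PC+Q-\widehat S_1^\top\widehat R_1^{-1}\widehat S_1+\sum_k\pi_{ik}P(s,k)=0,\qquad P(T,i)=M(i).
\end{equation}
Define
\[
\hA=\widehat S_1^\top\widehat R_1^{-1}B_1^\top-A^\top,\qquad \hC=\widehat S_1^\top\widehat R_1^{-1}D_1^\top-C^\top,\qquad \hH=\hC PD_2-PB_2,
\]
and, for $u\in\cU$, let $(Y^u,Z^u,\Gamma^u)$ solve
\begin{equation}\label{L-state}
dY=(\hA Y+\hC Z+\hH u)\,ds+Z\,dW+\Gamma\cdot d\widetilde N,\qquad Y(T)=0.
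\end{equation}
With $\rho=B_1^\top y+D_1^\top z+D_1^\top PD_2u$, introduce the quadratic form
\[
\mathcal K[y,z,u]=\ip{\widehat R_1^{-1}\rho}{\rho}-\ip{(R_2+D_2^\top PD_2)u}{u}-2\ip{y}{B_2u}-2\ip{z}{D_2u}.
\]
Denote the block rows of its symmetric matrix by $(G,S_1^\top,S_2^\top)$, $(S_1,T_{11},T_{12})$ and $(S_2,T_{21},T_{22})$, and put
\[
J_L(u)=\E\int_t^T\mathcal K[Y^u,Z^u,u]\,ds.
\]
The following facts are taken from \cite[Theorems 3.1 and 4.1, Proposition 4.1, Lemma 4.1]{WLXZ}.

\begin{proposition}\label{prop-known}
The CDREs \eqref{F-RE} have a unique solution with $\widehat R_1$ uniformly positive definite. The follower's best response to $u\in\cU$ is
\[
u_1=-\widehat R_1^{-1}\big(\widehat S_1X+D_1^\top PD_2u+B_1^\top Y^u+D_1^\top Z^u\big),
\]
and
\begin{equation}\label{reduction}
\inf_{u_1}J(t,x,i;u_1,u)=\ip{P(t,i)x}{x}+2\ip{Y^u(t)}{x}-J_L(u).
\end{equation}
Moreover, $J_L(u)\ge\delta\|u\|^2$, and $T_{22}$ is uniformly positive definite. The maximizer $u^*$ of \eqref{reduction} is the unique control $u$ for which \eqref{L-state} and
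\begin{equation}\label{optimality}
\left\{\begin{aligned}
&d\phi=(-\hA^\top\phi+GY+S_1^\top Z+S_2^\top u)\,ds+(-\hC^\top\phi+S_1Y+T_{11}Z+T_{12}u)\,dW,\\
&\phi(t)=-x,\qquad -\hH^\top\phi+S_2Y+T_{21}Z+T_{22}u=0
\end{aligned}\right.
\end{equation}
hold together.
\end{proposition}

The process $Y^u$ carries the follower's anticipation of the leader's future moves. A jump of $Y^u$ revises that anticipation when the regime changes.

\begin{definition}
An announcement $u\in\cU$ is \emph{revision-free} if $Y^u$ has continuous paths, that is, if $\|\Gamma^u\|=0$. The set of such announcements is denoted by $\cU^c=\cU^c(t,i)$. The leader's \emph{gain} and \emph{revision-free gain} are the symmetric matrices given by
\[
\ip{\Sigma(t,i)x}{x}=\max_{u\in\cU}\big\{2\ip{Y^u(t)}{x}-J_L(u)\big\},\qquad
\ip{\Sigma^c(t,i)x}{x}=\max_{u\in\cU^c}\big\{2\ip{Y^u(t)}{x}-J_L(u)\big\}.
\]
\end{definition}

By \eqref{bsde-est}, $\cU^c$ is a closed subspace of $\cU$. Give either space the equivalent Hilbert norm $J_L^{1/2}$, and let $\mathcal Gu=Y^u(t)$ on that space. The corresponding maximum is $\ip{\mathcal G\mathcal G^*x}{x}$, and it is attained only at $\mathcal G^*x$. Hence $0\le\Sigma^c\le\Sigma\le KI$ and
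\begin{equation}\label{gram}
Y^{u^*}(t)=\Sigma(t,i)x,\qquad \im\Sigma^c(t,i)=\{Y^u(t):u\in\cU^c\}.
\end{equation}
By \eqref{reduction}, the Stackelberg value is $\ip{(P+\Sigma)x}{x}$. It becomes $\ip{(P+\Sigma^c)x}{x}$ when the leader is confined to $\cU^c$, and we write $u^c$ for her optimal control in that game. We set $\Sigma(T,i)=0$. By \cite[Theorem 4.3]{WLXZ}, $\Sigma$ coincides with the solution of the leader's CDREs considered there whenever that solution exists. We shall not need those equations.

The penalized problem of \cite{WLXZ} is the following.

\medskip
\textbf{Problem (M-LQ)$_\lambda$.} Given $a\in\R^n$, minimize over $(u,v)$ the functional
\[
J_\lambda(a,u,v)=\E\Big\{\int_t^T\mathcal K[U,v,u]\,ds+\lambda|U(T)|^2\Big\},
\]
subject to
\begin{equation}\label{U-state}
dU=(\hA U+\hC v+\hH u)\,ds+v\,dW,\qquad U(t)=a.
\end{equation}

When $J_\lambda(0,\cdot,\cdot)$ is uniformly convex, the minimum is $\ip{P_\lambda(t,i)a}{a}$ by \cite{ZLX}. Here $P_\lambda(T,i)=\lambda I$ and
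\[
\dot P_\lambda+P_\lambda\hA+\hA^\top P_\lambda+G+\sum_k\pi_{ik}P_\lambda(s,k)=
\begin{pmatrix}\hC^\top P_\lambda+S_1\\ \hH^\top P_\lambda+S_2\end{pmatrix}^{\!\top}
\begin{pmatrix}T_{11}+P_\lambda&T_{12}\\T_{21}&T_{22}\end{pmatrix}^{\!-1}
\begin{pmatrix}\hC^\top P_\lambda+S_1\\ \hH^\top P_\lambda+S_2\end{pmatrix}.
\]

\section{The limit of the penalized problems}\label{sec-limit}

This section uses only the boundedness of $\hA,\hC,\hH,\mathcal K$ and the inequality $J_L\ge\delta\|\cdot\|^2$ from every initial pair. Its results therefore apply to any uniformly convex backward problem of the form above.

\subsection{Identification of the limit}

We first record a form of the estimate in the proof of \cite[Lemma 4.1]{WLXZ} that also controls the initial state.

\begin{lemma}\label{lem-coercive}
There are $\lambda_0,c>0$, independent of $(t,i)$, such that for $\lambda\ge\lambda_0$,
\begin{equation}\label{coercive}
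J_\lambda(a,u,v)\ge c\big(|a|^2+\|u\|^2+\|v\|^2\big)+(\lambda-\lambda_0)\,\E|U(T)|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varepsilon^2=\E|U(T)|^2$. The triple $(U-Y^u,v-Z^u,-\Gamma^u)$ solves \eqref{L-state} with control $0$ and terminal value $U(T)$. By \eqref{bsde-est},
\[
J_0(a,u,v)\ge J_L(u)-K\varepsilon\|u\|-K\varepsilon^2\ge\tfrac\delta2\|u\|^2-K\varepsilon^2,\qquad |a|^2+\|v\|^2\le K(\|u\|^2+\varepsilon^2).
\]
These two inequalities give \eqref{coercive}.
\end{proof}

In particular, $P_\lambda(t,i)\ge cI$ for $\lambda\ge\lambda_0$.

\begin{theorem}\label{thm-limit}
Let (H1)--(H2) hold, and fix $(t,i)\in[0,T)\times\cS$.
\begin{enumerate}
\item[(i)] $P_\lambda(t,i)^{-1}$ decreases to $\Sigma^c(t,i)$ as $\lambda\uparrow\infty$.
\item[(ii)] Let $(u_\lambda,v_\lambda)$ be optimal for Problem (M-LQ)$_\lambda$ from $a_\lambda=P_\lambda(t,i)^{-1}x$. Then $\|u_\lambda-u^c\|\to0$.
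\item[(iii)] For $a\in\R^n$, the following are equivalent: $\sup_\lambda\ip{P_\lambda(t,i)a}{a}<\infty$; $a\in\im\Sigma^c(t,i)$; some $(u,v)$ steers \eqref{U-state} from $a$ to $U(T)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $w=(a,u,v)$ and $F_\lambda(w)=2\ip ax-J_\lambda(w)$. Maximizing first in $(u,v)$ and then in $a$ gives
\[
\ip{P_\lambda(t,i)^{-1}x}{x}=\max_wF_\lambda(w)=F_\lambda(w_\lambda),\qquad w_\lambda=(a_\lambda,u_\lambda,v_\lambda).
\]
This quantity is nonincreasing in $\lambda$. Let $\mathcal W_0$ be the closed subspace of those $w$ for which $U(T)=0$. By uniqueness for \eqref{L-state}, the map $u\mapsto(Y^u(t),u,Z^u)$ is a bijection of $\cU^c$ onto $\mathcal W_0$, and it carries $J_L$ to $J_\lambda$ for every $\lambda$. Hence
\[
F_\lambda(w_\lambda)\ge\max_{\mathcal W_0}F_{\lambda_0}=\ip{\Sigma^c(t,i)x}{x}\ge0.
\]
By \eqref{coercive}, $(w_\lambda)$ is bounded and $\E|U_\lambda(T)|^2\to0$. So any weak limit point $\bar w$ lies in $\mathcal W_0$. Since $F_{\lambda_0}$ is concave and continuous, it is weakly upper semicontinuous. Along a sequence converging weakly to $\bar w$,
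\[
\lim F_\lambda(w_\lambda)\le\limsup F_{\lambda_0}(w_\lambda)\le F_{\lambda_0}(\bar w)\le\ip{\Sigma^c(t,i)x}{x}.
\]
This proves (i). Let $w^c\in\mathcal W_0$ correspond to $u^c$. As $F_\lambda$ is quadratic and maximal at $w_\lambda$,
\[
J_\lambda(w_\lambda-w^c)=F_\lambda(w_\lambda)-F_\lambda(w^c)=\ip{(P_\lambda^{-1}-\Sigma^c)(t,i)x}{x}\to0,
\]
and (ii) follows from \eqref{coercive}. Finally, interchanging two suprema yields
\[
\sup_\lambda\ip{P_\lambda a}{a}=\sup_x\sup_\lambda\big\{2\ip ax-\ip{P_\lambda^{-1}x}{x}\big\}=\sup_x\big\{2\ip ax-\ip{\Sigma^cx}{x}\big\}.
\]
The right side is finite exactly on $\im\Sigma^c$. Together with \eqref{gram} and the bijection above, this proves (iii).
\end{proof}

\subsection{Exactness of the penalization}

\begin{lemma}\label{lem-decouple}
Each $\Sigma(\cdot,i)$ is continuous. The solution of \eqref{L-state} and \eqref{optimality} satisfies, almost surely,
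\begin{equation}\label{decouple}
Y(s)=-\Sigma(s,\alpha(s))\phi(s),\qquad s\in[t,T].
\end{equation}
\end{lemma}

\begin{proof}
Fix $s$. By the Markov property, conditionally on the past up to $s$, the restriction of the solution to $[s,T]$ solves the same system with initial data $(s,-\phi(s),\alpha(s))$. Uniqueness in Proposition \ref{prop-known} and \eqref{gram} give \eqref{decouple} almost surely for this $s$.

The drifts of $Y$ and $\phi$ have norm at most $K|x|$, uniformly in $(t,i)$. Hence
\[
|\E Y(t+h)-\Sigma(t,i)x|+|\E\phi(t+h)+x|\le K\sqrt h\,|x|.
\]
Also $\mathbb P(\alpha(t+h)\ne i)\le Kh$. Taking expectations in \eqref{decouple} at $s=t+h$ therefore gives $|\Sigma(t+h,i)x-\Sigma(t,i)x|\le K\sqrt h\,|x|$. Both sides of \eqref{decouple} are thus right-continuous, and the identity holds for all $s$ at once.
\end{proof}

\begin{theorem}\label{thm-exact}
Let (H1)--(H2) hold. With $\phi$ as in \eqref{optimality}, put
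\[
\mathcal E(t,x,i)=\E\int_t^T\sum_{k\in\cN(\alpha)}\pi_{\alpha k}\big|[\Sigma(s,k)-\Sigma(s,\alpha)]\phi(s)\big|^2ds.
\]
\begin{enumerate}
\item[(i)] $\ip{(\Sigma-\Sigma^c)(t,i)x}{x}\ge c\,\mathcal E(t,x,i)$, and the left side vanishes if and only if $\mathcal E(t,x,i)=0$.
\item[(ii)] If $\Sigma^c(t,i)=\Sigma(t,i)$, then $\Sigma(t,k)=\Sigma(t,i)$ for all $k\in\cN(i)$.
\item[(iii)] $P_\lambda^{-1}\to\Sigma$ at every point of $[0,T)\times\cS$ if and only if $\Sigma(t,i)$ is independent of $i$ for every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\phi$ is continuous, \eqref{decouple} gives $\|\Gamma^{u^*}\|^2=\E\sum_s|Y(s)-Y(s-)|^2=\mathcal E(t,x,i)$. By the optimality of $u^*$ and \eqref{bsde-est},
\[
\ip{(\Sigma-\Sigma^c)(t,i)x}{x}=J_L(u^*-u^c)\ge\delta\|u^*-u^c\|^2\ge c\,\|\Gamma^{u^*}-\Gamma^{u^c}\|^2=c\,\mathcal E(t,x,i).
\]
If $\mathcal E=0$, then $u^*\in\cU^c$ and the left side is zero. This proves (i).

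If $\mathcal E(t,x,i)=0$, its integrand vanishes on the event that $\alpha$ does not jump in $[t,T]$. This event has positive probability, and on it the integrand is continuous. Evaluating at $s=t$ gives $[\Sigma(t,k)-\Sigma(t,i)]x=0$ for $k\in\cN(i)$, which proves (ii). Part (iii) follows from (i), (ii), irreducibility and Theorem \ref{thm-limit}.
\end{proof}

The failure can often be read off from the terminal data.

\begin{corollary}\label{cor-terminal}
Suppose that $\hH$ and $T_{22}$ are continuous at $s=T$, and put $\Omega(i)=(\hH T_{22}^{-1}\hH^\top)(T,i)$. If $\Omega(k)\ne\Omega(i)$ for some $k\in\cN(i)$, then $\Sigma^c(t,i)\ne\Sigma(t,i)$ for all $t<T$ close to $T$.
\end{corollary}

\begin{proof}
Let $t=T-h$. By \eqref{bsde-est}, $\E\sup|Y^u|^2+\|Z^u\|^2\le Kh\|u\|^2$. Therefore
\[
J_L(u)=\E\int_t^T\ip{T_{22}u}{u}\,ds+O(\sqrt h)\|u\|^2,\qquad Y^u(t)=-\E\int_t^T\hH u\,ds+O(h)\|u\|.
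\]
With or without the error terms, the maximizer of $2\ip{Y^u(t)}{x}-J_L(u)$ has norm $O(\sqrt h)|x|$. Hence $\Sigma(T-h,j)=h\Omega(j)+o(h)$ for each $j$, and Theorem \ref{thm-exact}(ii) applies.
\end{proof}

\section{Divergence and finiteness of the limit}\label{sec-tests}

In this section $\hA,\hC,\hH$ are assumed to be smooth in $s\in[0,T]$ for each regime. A \emph{field} is a smooth $\R^n$-valued function of time. For a field $f$ we set
\[
\nabla_if=\hA(\cdot,i)f-\dot f.
\]

\subsection{A test for divergence}

Let $\Pi_k(s)$ be the orthogonal projection onto $\ker\hH(s,k)^\top$. For a nonempty set $S\subset\cS$ and $t_0\in[0,T)$, consider the condition
\begin{equation}\label{G}
\rank\hH(s,j)=m,\qquad\bigcap_{k\in S\cap(\{j\}\cup\cN(j))}\im\hH(s,k)=\{0\},\qquad\text{for all }j\in S,\ s\in[t_0,T].
\end{equation}

\begin{proposition}\label{prop-diverge}
Suppose that $\hC=0$ and that \eqref{G} holds.
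\begin{enumerate}
\item[(i)] Every solution of \eqref{U-state} with $U(T)=0$ vanishes on $[t\vee t_0,T]$. In particular, $\Sigma^c(t,i)=0$ for all $t\in[t_0,T)$ and $i\in\cS$.
\item[(ii)] For $t\in[t_0,T)$ and $i\in S$, there are $c,K>0$ such that for all large $\lambda$,
\begin{equation}\label{rates}
c\big(\sqrt\lambda\,I+\lambda\Pi_i(t)\big)\le P_\lambda(t,i)\le K\big(\sqrt\lambda\,I+\lambda\Pi_i(t)\big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1.} We claim that for every solution of \eqref{U-state} and every stopping time $\tau$ with values in $[t\vee t_0,T]$,
\begin{equation}\label{key}
\E\big[\one_{\alpha(\tau)\in S}\,|\Pi_{\alpha(\tau)}(\tau)U(\tau)|^2\big]\le K\,\E|U(T)|^2.
\end{equation}
By \eqref{G}, the projections $\Pi_j$, $j\in S$, are smooth on $[t_0,T]$, and the matrices $\Lambda_j=\Pi_j+\sum_{k\in S\cap\cN(j)}\Pi_k$ are invertible there. Define
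\[
L_{jk}=-\pi_{jk}^{-1}\,\Pi_k\Lambda_j^{-1}\big(\hA(\cdot,j)^\top+\dot\Pi_j\big)\qquad\text{for }j\in S,\ k\in S\cap\cN(j),
\]
and $L_{jk}=0$ otherwise. Let $p$ solve, on $[\tau,T]$,
\[
dp=-\hA^\top p\,ds+\sum_k\big(L_{\alpha(s-)k}-I\big)p(s-)\,d\widetilde N_k,\qquad p(\tau)=\one_{\alpha(\tau)\in S}\,\Pi_{\alpha(\tau)}(\tau)U(\tau).
\]
The coefficients are bounded, so $\E|p(T)|^2\le K\E|p(\tau)|^2$. A jump into $k\in S$ puts $p$ in $\im\Pi_k$, and $p$ is zero once the chain has left $S$. Between jumps, in a regime $j\in S$, put $w=-\Lambda_j^{-1}(\hA^\top+\dot\Pi_j)p$. Then
\[
\dot p=-\hA^\top p-\sum_{k\in S\cap\cN(j)}\Pi_kw-\pi_{jj}p=\dot\Pi_jp+\Pi_jw-\pi_{jj}p.
\]
Since $\Pi_j\dot\Pi_j=\dot\Pi_j(I-\Pi_j)$, the vector $e=(I-\Pi_j)p$ satisfies $\dot e=-\dot\Pi_je-\pi_{jj}e$, so it stays zero. Thus $\hH^\top p=0$ on $[\tau,T]$. As $\hC=0$, It\^o's formula gives
\[
\E|p(\tau)|^2=\E\ip{U(\tau)}{p(\tau)}=\E\ip{U(T)}{p(T)},
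\]
and the Cauchy--Schwarz inequality yields \eqref{key}.

\emph{Step 2.} Let $U(T)=0$, fix $k\in S$, and work on $[t\vee t_0,T)$. By \eqref{key} at rational times and the right-continuity of $\alpha$, the continuous process $\xi=\Pi_kU$ vanishes whenever $\alpha=k$. If $\xi$ vanishes whenever $\alpha=l$, and if $l\in\cN(j)$, then
\[
\pi_{jl}\,\E\int\one_{\alpha=j}|\xi|\,ds=\E\sum_s\one_{\alpha(s-)=j,\ \alpha(s)=l}\,|\xi(s)|=0.
\]
So $\xi$ also vanishes whenever $\alpha=j$. By irreducibility, $\xi\equiv0$. Hence $U(s)\in\bigcap_{k\in S}\im\hH(s,k)=\{0\}$, and (i) follows from Theorem \ref{thm-limit}(iii).

\emph{Step 3.} Let $i\in S$, let $\tau_1$ be the first jump time after $t$, and put $\varepsilon^2=\E|U(T)|^2$. Applying \eqref{key} at deterministic times and at $\tau_1\wedge T$, and compensating the first jump, we get
\[
|\Pi_i(t)a|^2+\E\int_t^T\one_{s<\tau_1}\Big(|\Pi_iU|^2+\sum_{k\in S\cap\cN(i)}\pi_{ik}|\Pi_kU|^2\Big)ds\le K\varepsilon^2.
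\]
Since $\Lambda_i\ge cI$, it follows that $\E\int_t^T\one_{s<\tau_1}|U|^2ds\le K\varepsilon^2$. With $\chi(s)=(T-s)/(T-t)$, It\^o's formula for $\chi\one_{s<\tau_1}|U|^2$ reads
\[
0=|a|^2+\E\int_t^T\one_{s<\tau_1}\Big[(\dot\chi+\pi_{ii}\chi)|U|^2+\chi\big(2\ip{U}{\hA U+\hH u}+|v|^2\big)\Big]ds.
\]
Therefore $|a|^2\le K(\varepsilon^2+\varepsilon\|u\|)$. For large $\lambda$, \eqref{coercive} now gives
\[
\sqrt\lambda\,|a|^2+\lambda|\Pi_i(t)a|^2\le K(\lambda\varepsilon^2+\|u\|^2)\le KJ_\lambda(a,u,v).
\]
This is the lower bound in \eqref{rates}.

For the upper bound, take $v=0$ and $u=-h^{-1}\hH(t,i)^\dagger a\,\one_{[t,t+h]}$, where $\dagger$ denotes the pseudo-inverse. Then $|U|\le K|a|$. Outside an event of probability at most $Kh$ there is no jump in $[t,t+h]$, and then $|U(t+h)-\Pi_i(t)a|\le Kh|a|$. Consequently,
\[
J_\lambda(a,u,0)\le Kh^{-1}|a|^2+K\lambda\big(|\Pi_i(t)a|^2+h|a|^2\big).
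\]
The choice $h=\lambda^{-1/2}$ completes the proof.
\end{proof}

\subsection{A test for finiteness}

Here $\hC$ is arbitrary. Consider the square-integrable solutions of the adjoint BSDE
\begin{equation}\label{adjoint}
dp=-\hA^\top p\,ds+\zeta\,dW+\psi\cdot d\widetilde N
\end{equation}
from any initial pair. On a subinterval $[t_0,t_1]$, call a solution \emph{normalized} if $\E|p(t_1)|^2=1$, and set
\[
\cO^2=\E\int_{t_0}^{t_1}\big(|\hH^\top p|^2+|\hC^\top p+\zeta|^2\big)ds,\qquad
[f]_i^2=\E\int_{t_0}^{t_1}\one_{\alpha=i}\ip fp^2\,ds.
\]
By \eqref{bsde-est}, the quantities $\sup_s\E|p(s)|^2$, $\|\zeta\|$, $\|\psi\|$ and $\cO$ on $[t_0,t_1]$ are bounded by a constant for normalized solutions.

The next lemma says that a small component of $p$ may be differentiated in regime $i$, provided that nearly the same component is small in every regime to which the chain can jump.

\begin{lemma}\label{lem-step}
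Fix $i\in\cS$ and fields $f$ and $f_k$, $k\in\cN(i)$, on a compact interval $I_0\subset[0,T]$. There is $K$ such that, for every $[t_0,t_1]\subset I_0$ and every normalized solution,
\[
[\nabla_if]_i^2\le K(\sqrt\varepsilon+\eta^2),\qquad[\hC(\cdot,i)f]_i^2\le K\sqrt\varepsilon,
\]
where
\[
\varepsilon=\cO+[f]_i+\sum_{k\in\cN(i)}[f_k]_k,\qquad\eta=\max_{k\in\cN(i)}\sup_{[t_0,t_1]}|f-f_k|.
\]
\end{lemma}

\begin{proof}
Note that $\varepsilon\le K$. If $\varepsilon=0$, replace it below by an arbitrarily small positive number. Let
\[
\chi(s)=\min\big\{1,\ (s-t_0)/\sqrt\varepsilon,\ (t_1-s)/\sqrt\varepsilon\big\}.
\]
The set $\{\chi<1\}$ has length at most $2\sqrt\varepsilon$, so it suffices to prove both estimates with the weight $\chi$ inserted.

For a field $g$, the drift of $y_g=\ip gp$ between jumps in regime $k$ is
\[
\mu_g=-\ip{\nabla_kg}{p}-\sum_{l\in\cN(k)}\pi_{kl}\ip g{\psi_l},\qquad\|\one_{\alpha=k}\,\mu_g\|\le K.
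\]
For two fields $g,g'$, It\^o's formula applied to $\chi\one_{\alpha=k}y_gy_{g'}$ gives
\begin{equation}\label{product}
\begin{aligned}
0=\E\int_{t_0}^{t_1}\Big\{&\one_{\alpha=k}\Big[(\dot\chi+\pi_{kk}\chi)y_gy_{g'}+\chi\big(\mu_gy_{g'}+y_g\mu_{g'}+\ip g\zeta\ip{g'}\zeta\big)\Big]\\
&+\chi\one_{\alpha\ne k}\,\pi_{\alpha k}\ip g{p+\psi_k}\ip{g'}{p+\psi_k}\Big\}ds.
\end{aligned}
\end{equation}
Take $g'=g$, where $(g,k)$ is either $(f,i)$ or $(f_k,k)$. Since $[g]_k\le\varepsilon$ and $|\dot\chi|\le\varepsilon^{-1/2}$, we obtain
\begin{equation}\label{trace}
\E\int_{t_0}^{t_1}\chi\Big[\one_{\alpha=k}\ip g\zeta^2+\one_{\alpha\ne k}\,\pi_{\alpha k}\ip g{p+\psi_k}^2\Big]ds\le K\varepsilon.
\end{equation}
The second estimate follows from \eqref{trace} and the identity $\ip{\hC f}p=\ip f{\hC^\top p+\zeta}-\ip f\zeta$.

For the first estimate, put $g'=\nabla_if$. On $\{\alpha=i\}$ we have $\mu_f=-y_{g'}+e$, with
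\[
e=-\pi_{ii}y_f-\sum_{k\in\cN(i)}\pi_{ik}\big(\ip{f_k}{p+\psi_k}+\ip{f-f_k}{p+\psi_k}\big).
\]
By \eqref{trace}, $\E\int\chi\one_{\alpha=i}e^2ds\le K(\varepsilon+\eta^2)$. Now use \eqref{product} with $k=i$ and $g=f$. The terms containing the factor $y_f$ contribute at most $K\sqrt\varepsilon$ in absolute value, because $[f]_i\le\varepsilon$. So do the Brownian term and the jump term, by \eqref{trace} and the Cauchy--Schwarz inequality. Hence
\[
\E\int\chi\one_{\alpha=i}\,y_{g'}^2\,ds\le\E\int\chi\one_{\alpha=i}\,e\,y_{g'}\,ds+K\sqrt\varepsilon,
\]
and Young's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem-telescope}
Let $s_0\in(0,T]$. Suppose that there are $K$ and $\beta\in(0,1]$ such that, for all small $h>0$, every normalized solution on $[t_0,t_1]=[s_0-2h,s_0-h]$ satisfies
\begin{equation}\label{interp}
\E\int_{t_0}^{t_1}|p|^2ds\le K(\cO^\beta+h^2).
\end{equation}
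Then $\Sigma^c(t,i)>0$ for all $t<s_0$ and $i\in\cS$.
\end{lemma}

\begin{proof}
Write $\varrho(s)=\E|p(s)|^2$. By \eqref{bsde-est}, $\varrho(t_0)\le K\varrho(s)$ for $s\ge t_0$. Also $\cO^\beta\le h^2+h^{2-4/\beta}\cO^2$. By \eqref{interp} and homogeneity, every solution therefore satisfies
\[
\varrho(s_0-2h)\le K_1h^{1-4/\beta}\,\cO^2+K_1h\,\varrho(s_0-h)
\]
with a fixed $K_1$. Choose a small $h_0$ with $s_0-2h_0>t$ and $K_1h_0\le2^{1-4/\beta}$. Put $h_j=2^{-j}h_0$ and $\gamma_j=K_1h_j^{1-4/\beta}$, and let $\cO_j$ refer to $[s_0-2h_j,s_0-h_j]$. Then
\[
\gamma_j^{-1}\varrho(s_0-2h_j)\le\cO_j^2+\gamma_{j+1}^{-1}\varrho(s_0-2h_{j+1}).
\]
Since $\gamma_j\to\infty$ and $\varrho$ is bounded, summation gives
\[
|p(t)|^2\le K\,\E\int_t^T\big(|\hH^\top p|^2+|\hC^\top p+\zeta|^2\big)ds
\]
for all solutions of \eqref{adjoint} on $[t,T]$. For $a\in\R^n$, the Hahn--Banach and Riesz theorems then provide $(u,v)$ such that
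\[
\ip a{p(t)}+\E\int_t^T\big(\ip u{\hH^\top p}+\ip v{\hC^\top p+\zeta}\big)ds=0
\]
for all these solutions. By It\^o's formula the left side equals $\E\ip{U(T)}{p(T)}$. As $p(T)$ is arbitrary, $U(T)=0$, and Theorem \ref{thm-limit}(iii) applies.
\end{proof}

\section{The threshold for time-invariant games}\label{sec-threshold}

We now add the following assumption.

\medskip
\textbf{(H3)} The coefficients depend only on the regime, $C=0$, $D_1=0$, and $R_1>0>R_2$.
\medskip

With $N_1=B_1R_1^{-1}B_1^\top$, we then have
\begin{equation}\label{simple}
\hC=0,\qquad\hA=PN_1-A^\top,\qquad\hH=-PB_2,\qquad \dot P=PN_1P-PA-A^\top P-Q-\sum_k\pi_{ik}P(s,k).
\end{equation}
Fix $T$, the generator, and $B_1,D_2,R_1,R_2$. The remaining data
\[
\theta=\big(A(i),B_2(i),Q(i),M(i)\big)_{i\in\cS}
\]
range over a Euclidean space $\Theta$. The set $\Theta_0$ on which (H2) holds is open, because the quadratic forms in (H2) depend continuously on $\theta$ in operator norm. It contains every $\theta$ with $Q=M=0$. ``Almost every'' refers to Lebesgue measure on $\Theta_0$.

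\begin{definition}
The \emph{degeneracy} of the transition graph is
\[
\kappa=\max_{\emptyset\ne S\subset\cS}\ \min_{i\in S}\ |\cN(i)\cap S|.
\]
A set $S$ attaining the maximum is called a \emph{core}.
\end{definition}

This is the out-degree version of the notion of \citet{LickWhite}. Irreducibility gives $1\le\kappa\le d-1$.

\subsection{The two sides of the threshold}

\begin{theorem}\label{thm-threshold}
Let (H1)--(H3) hold. For almost every $\theta\in\Theta_0$, we have $\Sigma(t,i)>0$ on $[0,T)\times\cS$, and the following statements hold.
\begin{enumerate}
\item[(i)] If $(\kappa+1)m>\kappa n$, then $P_\lambda(t,i)$ increases to the finite limit $\Sigma^c(t,i)^{-1}$ for all $t<T$ and $i\in\cS$. For $t$ close to $T$, this limit differs from $\Sigma(t,i)^{-1}$.
\item[(ii)] If $(\kappa+1)m<\kappa n$, then for all $t<T$ and $i\in\cS$ we have $\cU^c(t,i)=\{0\}$, and all eigenvalues of $P_\lambda(t,i)$ tend to infinity. If $i$ lies in a core, then \eqref{rates} holds, so $n-m$ eigenvalues have order $\lambda$ and $m$ have order $\sqrt\lambda$.
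\item[(iii)] If $(\kappa+1)m=\kappa n$, then there is $t_0<T$ such that the conclusions of (ii) hold for $t\in[t_0,T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: observed fields.} Call a field $f$, defined near $T$, \emph{observed in regime $i$} if there are $h_0,K>0$ and $\beta\in(0,1]$ such that $[f]_i^2\le K\cO^\beta$ for all $[t_0,t_1]\subset[T-h_0,T]$ and all normalized solutions. Observed fields have three properties.
\begin{enumerate}
\item[(a)] The columns of $\hH(\cdot,i)$ are observed in regime $i$. Combinations of observed fields with smooth coefficients are observed.
\item[(b)] If $f$ is observed in regime $i$ and in every regime of $\cN(i)$, then $\nabla_if$ is observed in regime $i$.
\item[(c)] If $n$ fields observed in regime $i$ are linearly independent at $T$, then every field is observed in regime $i$.
\end{enumerate}
Property (a) is clear, (b) is Lemma \ref{lem-step} with $f_k=f$, and (c) follows from (a). If every field is observed in every regime, then \eqref{interp} holds with $s_0=T$, and so $\Sigma^c>0$ on $[0,T)\times\cS$.

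\emph{Step 2: proof of (i).} If $m\ge n$, then $\hH(T,i)=-M(i)B_2(i)$ has rank $n$ for almost every $\theta$, and (a) and (c) suffice. Let $m<n$ and $r=n-m$, so that $\kappa r<m$.

Every nonempty subset of $\cS$ has an element with at most $\kappa$ out-neighbours in that subset. Removing such elements one at a time, we order $\cS$ so that each regime has at most $\kappa$ out-neighbours among the later regimes. We argue by induction along this order.

Suppose that every field is observed in all regimes before $i$. Let $k_1,\dots,k_l$, with $l\le\kappa$, be the later out-neighbours of $i$, and put $q=lr<m$. Split $\hH(\cdot,k_\nu)$ into its top $m\times m$ block $H_\nu^{\rm top}$ and its bottom block $H_\nu^{\rm bot}$. Let $F$ be the $q\times n$ matrix with block rows
\[
\big(-H_\nu^{\rm bot}(H_\nu^{\rm top})^{-1},\ I_r\big),\qquad\nu=1,\dots,l.
\]
Let $H^\circ$ consist of the first $q$ columns of $\hH(\cdot,i)$, and let $g_0$ be its next column. Define
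\[
\mathsf E=I-H^\circ(FH^\circ)^{-1}F,\qquad g_{\nu+1}=\nabla_i(\mathsf Eg_\nu),\qquad
\Delta_i(\theta)=\det\big(H^\circ,g_0,\dots,g_{n-q-1}\big)(T),
\]
with $\mathsf E=I$ if $l=0$. Assume for the moment that the inverses exist at $T$ and that $\Delta_i(\theta)\ne0$.

Suppose that $g_\nu$ is observed in regime $i$. Then so is $\mathsf Eg_\nu$, by (a). Since $F\mathsf E=0$, the field $\mathsf Eg_\nu$ is also a smooth combination of the columns of each of $\hH(\cdot,k_1),\dots,\hH(\cdot,k_l)$. It is therefore observed in every regime of $\cN(i)$, and (b) shows that $g_{\nu+1}$ is observed in regime $i$. By (c), every field is observed in regime $i$.

It remains to justify the assumption. By \eqref{simple}, all derivatives of $P$ at $T$ are polynomials in $\theta$. So it suffices to find one $\theta\in\Theta$, not necessarily in $\Theta_0$, at which the rational function $\Delta_i$ is defined and nonzero. Take $M=I$ and $Q=N_1-A-A^\top$ in every regime. Then $P\equiv I$, and $\hA=N_1-A^\top$ and $\hH=-B_2$ are arbitrary constant matrices. Choose $H_\nu^{\rm top}=I$, and choose $H_\nu^{\rm bot}$ so that $F$ has rank $q$, which is possible because $q<m$. Choose $H^\circ$ with $FH^\circ=I$, and $0\ne g_0\in\ker F$. Finally, choose $\hA(i)$ so that it leaves $\ker F$ invariant and has $g_0$ as a cyclic vector there. Then $g_0,\dots,g_{n-q-1}$ form a basis of $\ker F$, and $\Delta_i\ne0$. This completes the induction for almost every $\theta$.

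The matrices $\Omega(i)$ of Corollary \ref{cor-terminal} are $MB_2(-R_2-D_2^\top MD_2)^{-1}B_2^\top M$. They are nonconstant rational functions of disjoint groups of variables, and so they are pairwise distinct for almost every $\theta$. That corollary gives the last assertion of (i), once $\Sigma>0$ is known.

\emph{Step 3: positivity of $\Sigma$.} Let $g_0$ be the first column of $\hH(\cdot,i)$. The determinant argument of Step 2 with $l=0$, which is valid for all $m\ge1$, shows that for almost every $\theta$,
\begin{equation}\label{frozen}
\det\big(g_0,\nabla_ig_0,\dots,\nabla_i^{n-1}g_0\big)(T)\ne0.
\end{equation}
Suppose that $\Sigma(t,i)x=0$, and let $\dot p=-\hA^\top p$ with $p(t)=x$. Then $0=\ip{Y^u(t)}x=-\E\int_t^T\ip u{\hH^\top p}ds$ for all $u$, so $\hH^\top p=0$. On the event of no jump we have $\frac d{ds}\ip fp=-\ip{\nabla_if}p$ for every field $f$. Differentiating $\ip{g_0}p=0$ repeatedly and using \eqref{frozen}, we get $p(T)=0$. Hence $x=0$.

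\emph{Step 4: proof of (ii) and (iii).} We use the following form of transversality. Let $\Phi(z,\theta)\in\R^N$ be smooth, with $z$ in a manifold of dimension less than $N$, and let $\partial_\theta\Phi$ be onto at each zero of $\Phi$. Then $\Phi(\cdot,\theta)$ has no zero for almost every $\theta$. Indeed, the zero set is a manifold of dimension less than $\dim\Theta$, so its projection to $\Theta$ is a null set.

The solution $P(s,\cdot)$ is smooth in $(s,\theta)$ on an open set containing $[0,T]\times\Theta_0$. For fixed $s$ and $(A,B_2,Q)$, the map $M\mapsto P(s,\cdot)$ is the flow of a differential equation, hence a local diffeomorphism. We may therefore use $(A,B_2,Q,P(s,\cdot))$ as local coordinates on $\Theta$. Note also that for $y\ne0$, the map $X\mapsto Xy$ takes the symmetric matrices onto $\R^n$.

In the present cases $m<n$, so we may assume that every $B_2(k)$ is injective. First take
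\[
\Phi=P(s,k)B_2(k)b\in\R^n,\qquad z=(s,b),\quad|b|=1.
\]
Here $z$ has dimension $m<n$. Thus, for almost every $\theta$, $\rank\hH(s,k)=m$ for all $s$ and $k$.

Next, let $S$ be a core and $j\in S$. Choose distinct $k_1,\dots,k_\kappa\in S\cap\cN(j)$, and take
\begin{equation}\label{Phi}
\Phi=\Big(P(s,j)B_2(j)b_0-P(s,k_\nu)B_2(k_\nu)b_\nu\Big)_{\nu=1}^\kappa\in\R^{\kappa n}.
\end{equation}
Now $z=(s,b)$, where $b=(b_0,\dots,b_\kappa)$ is a unit vector with all $b_\nu\ne0$. Varying the matrices $P(s,k_\nu)$ shows that $\partial_\theta\Phi$ is onto. A nonzero vector in the intersection in \eqref{G} would produce a zero of $\Phi$.

In case (ii), $z$ has dimension $(\kappa+1)m<\kappa n$, so \eqref{G} holds with $t_0=0$ for almost every $\theta$. In case (iii), we fix $s=T$, which lowers the dimension to $\kappa n-1$. Then \eqref{G} holds at $T$, and by continuity near $T$.

In both cases Proposition \ref{prop-diverge} applies to every core. If $u\in\cU^c(t,i)$ with $t\ge t_0$, it gives $Y^u\equiv0$. Hence $\hH u=0$, and $u=0$. The statements on eigenvalues follow from Theorem \ref{thm-limit}(i) and \eqref{rates}. This completes the proof.
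\end{proof}

\begin{remark}\label{rmk-noise}
Generic multiplicative noise removes the divergence. Keep (H3) except for $C=0$, and include the matrices $C(i)$ in $\theta$. Then $\hC=-C^\top$ and $\hH(T,\cdot)=-C^\top MD_2-MB_2$, so every pair $(\hC(i),\hH(T,i))$ satisfies the Kalman rank condition for almost every $\theta$. By Lemma \ref{lem-step}, $\hC(i)f$ is observed in regime $i$ whenever $f$ is. Step 1 therefore gives $\Sigma^c>0$ for every $m\ge1$. This is the mechanism behind the rank condition of \citet{Peng}.
\end{remark}

\subsection{The critical case}

On the threshold, the map \eqref{Phi} can have zeros that survive perturbation of the data. We show that one such zero can reverse the outcome.

Suppose that $d=n$, that $m=n-1$, and that $\pi_{ik}>0$ for all $k\ne i$. Then $\kappa=n-1$ and $(\kappa+1)m=\kappa n$. Call $s$ an \emph{alignment time} if there are $b_1,\dots,b_n\in\R^m$ such that
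\begin{equation}\label{align}
P(s,1)B_2(1)b_1=\dots=P(s,n)B_2(n)b_n\ne0.
\end{equation}
The alignment is \emph{nondegenerate} if the $b_i$ can be chosen so that, for every $i$,
\begin{equation}\label{nondeg}
\Big(P(s,i)A(i)+Q(i)+\sum_k\pi_{ik}P(s,k)\Big)B_2(i)b_i\notin\im P(s,i)B_2(i).
\end{equation}
When all $P(s,i)B_2(i)$ have rank $n-1$, the alignment times are the zeros of the determinant of the normals to their ranges. They then form a closed set. Let $t_*$ be the last alignment time in $[0,T]$, with $t_*=0$ if there is none.

\begin{theorem}\label{thm-critical}
Let (H1)--(H3) hold, with $d=n$, $m=n-1$ and all transition rates positive. Suppose that $\rank P(s,i)B_2(i)=n-1$ for all $(s,i)$, and that the alignment at $t_*$ is nondegenerate if $t_*>0$. Then, for every $i\in\cS$,
\[
\Sigma^c(t,i)>0\quad\text{for }0\le t<t_*,\qquad\qquad\Sigma^c(t,i)=0\quad\text{for }t_*\le t<T,
\]
and \eqref{rates} holds for $t_*<t<T$. The rank and nondegeneracy hypotheses are satisfied for almost every $\theta\in\Theta_0$.
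\end{theorem}

\begin{proof}
For every $t_0\in(t_*,T)$, condition \eqref{G} holds with $S=\cS$. By Proposition \ref{prop-diverge}, a solution of \eqref{U-state} that starts at $t\ge t_*$ and ends at zero vanishes on $(t,T]$. By continuity it also vanishes at $t$. Hence $\Sigma^c(t,i)=0$. The same proposition gives \eqref{rates} for $t>t_*$.

Now let $t_*>0$, take $b_i$ as in \eqref{align}--\eqref{nondeg} at $s=t_*$, and put $f_i(s)=P(s,i)B_2(i)b_i$. These fields agree at $t_*$. On $[t_*-2h,t_*-h]$ we therefore have $|f_i-f_k|\le Kh$. Also $[f_k]_k\le K\cO$, because $f_k=-\hH(\cdot,k)b_k$. Lemma \ref{lem-step} gives
\[
[\nabla_if_i]_i^2\le K(\cO^{1/2}+h^2).
\]
By \eqref{simple},
\[
\nabla_if_i=\Big(P(\cdot,i)A(i)+Q(i)+\sum_k\pi_{ik}P(\cdot,k)\Big)B_2(i)b_i.
\]
So, by \eqref{nondeg}, this field and the columns of $\hH(\cdot,i)$ form a basis of $\R^n$ near $t_*$. Summing over $i$, we obtain \eqref{interp} with $s_0=t_*$ and $\beta=1/2$. Lemma \ref{lem-telescope} yields $\Sigma^c(t,i)>0$ for $t<t_*$.

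The rank hypothesis holds almost everywhere by Step 4 of the previous proof. For nondegeneracy, fix $i$ and use \eqref{Phi} with $j=i$ and all the other regimes as the $k_\nu$, indexing the blocks of $b$ by regimes. Append the component
\[
\Big(P(s,i)A(i)+Q(i)+\sum_k\pi_{ik}P(s,k)\Big)B_2(i)b_i-P(s,i)B_2(i)b',\qquad b'\in\R^m.
\]
The variable $(s,b,b')$ has dimension $nm+m$, whereas the target has dimension $nm+n$. In the coordinates $(A,B_2,Q,P(s,\cdot))$, varying $P(s,k)$ for $k\ne i$ moves the components \eqref{Phi} arbitrarily. Varying $Q(i)$ leaves them fixed and moves the new component arbitrarily. By transversality, there is no zero for almost every $\theta$. This completes the proof.
\end{proof}

\begin{remark}
For the other critical cases, namely $n-m\ge2$ or graphs that are not complete, we have proved only the statement near $T$ in Theorem \ref{thm-threshold}(iii). The exact rates \eqref{rates} have been proved only for regimes in a core.
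\end{remark}

\section{Examples}\label{sec-examples}

The first example applies Section \ref{sec-limit} to the two examples of \cite{WLXZ}.

\begin{example}
In \cite[Example 6.1]{WLXZ}, $\Sigma(s,1)=\Sigma(s,2)=(1-s)/(2-s)$. By Theorem \ref{thm-exact}, the penalization is exact although the coefficients switch. Indeed, the penalized CDREs reduce to $\dot P_\lambda=(P_\lambda-1)^2$, so
\[
P_\lambda(s,i)=1+\Big(1-s+\frac1{\lambda-1}\Big)^{-1}\longrightarrow\frac{2-s}{1-s}.
\]
In the backward problem of \cite[Example 6.2]{WLXZ}, $\Omega(1)=8$ and $\Omega(2)=1$. By Corollary \ref{cor-terminal}, the penalization gives $\Sigma^c<\Sigma$ in both regimes near the terminal time.
\end{example}

The next example lists the threshold for some common chains.

\begin{example}
For a birth-death chain or a one-way cycle, $\kappa=1$ and the threshold is $m=n/2$. For a two-way cycle with $d\ge3$, $\kappa=2$ and the threshold is $m=2n/3$. If all rates are positive, then $\kappa=d-1$ and the threshold is $m=(1-1/d)n$. In each case $\cS$ itself is a core, so below the threshold \eqref{rates} holds in every regime for almost every $\theta$. In particular, suppose that all rates are positive and $d>n>m$. Then, for almost every $\theta$, zero is the only revision-free announcement, although the leader has a strictly positive gain from every nonzero state.
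\end{example}

The last example shows that the time $t_*$ can lie strictly inside the horizon.

\begin{example}
Let $T=1$ and $n=d=2$, with arbitrary positive rates. Put $\epsilon(1)=1$ and $\epsilon(2)=-1$, and consider
\[
\dot X_1=u_1+u_2,\qquad\dot X_2=\epsilon(\alpha)u_2,
\]
\[
J=\E\Big\{\int_t^1\big(|X|^2+u_1^2-3u_2^2\big)ds+X_1(1)^2-\tfrac12X_2(1)^2\Big\}.
\]
Clearly $J(0,0,i;u_1,0)\ge\|u_1\|^2$. When $u_1=0$ and $X(0)=0$, we have $X_1(s)^2,X_2(s)^2\le s\int_0^1u_2^2$, so $J(0,0,i;0,u_2)\le-\|u_2\|^2$. Thus (H1)--(H3) hold. The follower's CDREs give
\[
P(s,i)=\begin{pmatrix}1&0\\0&\frac12-s\end{pmatrix},\qquad
\hH(s,i)=-\begin{pmatrix}1\\\epsilon(i)(\frac12-s)\end{pmatrix},\qquad
\nabla_i\hH(s,i)=-\begin{pmatrix}1\\\epsilon(i)\end{pmatrix}.
\]
The last two vectors are independent for every $s\in[0,1]$. Hence \eqref{frozen} holds, and $\Sigma(t,i)>0$ for all $t<1$.

Since $\det(\hH(s,1),\hH(s,2))=2s-1$, the only alignment time is $t_*=\frac12$, and it is nondegenerate. By Theorem \ref{thm-critical}, $P_\lambda(t,i)$ has a finite limit for $t<\frac12$, while both its eigenvalues diverge for $\frac12\le t<1$. For $\frac12<t<1$ their orders are $\lambda$ and $\sqrt\lambda$.

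The zero of the determinant is simple, so this behaviour persists on an open set of data $\theta$. A revision-free leader therefore gains nothing when the remaining horizon is at most $\frac12$, and gains from every nonzero state when it is longer, even though no coefficient of the game depends on time.
\end{example}

\begin{thebibliography}{19}
\bibitem[Ackermann et~al.(2026)]{AKPP} J.~Ackermann, T.~Kruse, P.~Petrov, A.~Popier, Matrix Riccati BSDEs with singular terminal condition and stochastic LQ control with linear terminal constraint, arXiv:2601.03747 (2026).
\bibitem[Buckdahn et~al.(2006)]{BQT} R.~Buckdahn, M.~Quincampoix, G.~Tessitore, A characterization of approximately controllable linear stochastic differential equations, in: Stochastic Partial Differential Equations and Applications VII, Chapman \& Hall/CRC, 2006, pp.~53--60.
\bibitem[Goreac(2017)]{Goreac} D.~Goreac, Nonequivalence of controllability properties for piecewise linear Markov switch processes, ESAIM: Proceedings and Surveys 57 (2017) 37--47.
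\bibitem[Goreac et~al.(2016)]{GGR} D.~Goreac, C.~Grosu, E.~Rotenstein, Approximate and approximate null-controllability of a class of piecewise linear Markov switch systems, arXiv:1602.00920 (2016).
\bibitem[Goreac and Martinez(2015)]{GM} D.~Goreac, M.~Martinez, Algebraic invariance conditions in the study of approximate (null-)controllability of Markov switch processes, Mathematics of Control, Signals, and Systems 27 (2015) 551--578.
\bibitem[Kohlmann and Zhou(2000)]{KZ} M.~Kohlmann, X.~Y. Zhou, Relationship between backward stochastic differential equations and stochastic controls: a linear-quadratic approach, SIAM Journal on Control and Optimization 38 (2000) 1392--1407.
\bibitem[Lick and White(1970)]{LickWhite} D.~R. Lick, A.~T. White, $k$-degenerate graphs, Canadian Journal of Mathematics 22 (1970) 1082--1096.
\bibitem[Lim and Zhou(2001)]{LZ} A.~E.~B. Lim, X.~Y. Zhou, Linear-quadratic control of backward stochastic differential equations, SIAM Journal on Control and Optimization 40 (2001) 450--474.
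\bibitem[L\"u and Wang(2026)]{LW} Q.~L\"u, Y.~Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975 (2026).
\bibitem[Miller(2010)]{Miller} L.~Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, Discrete and Continuous Dynamical Systems B 14 (2010) 1465--1485.
\bibitem[Norris(1986)]{Norris} J.~Norris, Simplified Malliavin calculus, in: S\'eminaire de Probabilit\'es XX, Lecture Notes in Mathematics 1204, Springer, 1986, pp.~101--130.
\bibitem[Peng(1994)]{Peng} S.~Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, Progress in Natural Science 4 (1994) 274--284.
\bibitem[S\^{\i}rbu and Tessitore(2001)]{ST} M.~S\^{\i}rbu, G.~Tessitore, Null controllability of an infinite dimensional SDE with state- and control-dependent noise, Systems \& Control Letters 44 (2001) 385--394.
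\bibitem[Sun, Wang and Wen(2023)]{SWW} J.~Sun, H.~Wang, J.~Wen, Zero-sum Stackelberg stochastic linear-quadratic differential games, SIAM Journal on Control and Optimization 61 (2023) 252--284.
\bibitem[Sun, Wu and Xiong(2023)]{SWX} J.~Sun, Z.~Wu, J.~Xiong, Indefinite backward stochastic linear-quadratic optimal control problems, ESAIM: Control, Optimisation and Calculus of Variations 29 (2023).
\bibitem[Wu, Li, Xiong and Zhang(2024)]{WLXZ} F.~Wu, X.~Li, J.~Xiong, X.~Zhang, Zero-sum stochastic linear-quadratic Stackelberg differential games of Markovian regime-switching system, arXiv:2408.17030 (2024).
\bibitem[Wu, Li and Zhang(2024)]{WLZ} F.~Wu, X.~Li, X.~Zhang, Open-loop and closed-loop solvabilities for zero-sum stochastic linear quadratic differential games of Markovian regime switching system, arXiv:2409.01973 (2024).
\bibitem[Yong(2002)]{Yong} J.~Yong, A leader-follower stochastic linear quadratic differential game, SIAM Journal on Control and Optimization 41 (2002) 1015--1041.
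\bibitem[Zhang et~al.(2021)]{ZLX} X.~Zhang, X.~Li, J.~Xiong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems of Markovian regime switching system, ESAIM: Control, Optimisation and Calculus of Variations 27 (2021).
\end{thebibliography}
\end{document}
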